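\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\up}[3]{#1\xrightarrow{#2}#3}

\begin{document}

\title{Optimal Scheduling of File Dissemination with Equal Capacities:\\
A Proof by Doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server has a file of $M$ equal parts to deliver to $N$ peers, who may forward
the parts to one another. Mundinger, Weber and Weiss showed that, when all
upload capacities are equal, the least possible time is
$M+\lfloor\log_2N\rfloor$ rounds, both in the simultaneous send/receive model
and in their continuous-time uplink-sharing model. We give a short,
self-contained proof. The optimal schedule comes from a single induction step,
which passes from $N$ peers to $2N$ or $2N+1$ at the cost of one round. The step
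uses the known device of letting two nodes act as one. The new idea is to have
the peers return parts to the server. The device then applies to the server too,
and the hypercube schedule to which it was previously attached is no longer
needed. We prove the lower bound directly in continuous time, without
rearranging schedules.
\end{abstract}

\section{Introduction}

Consider a complete network in which one node, the server, holds $M$ parts of a
file and $N$ other nodes, the peers, want all of them. Every node needs one
round to upload one part, and a peer can upload only what it has already
received. The \emph{broadcasting problem} asks how soon all peers can have the
file. The answer, $M+\lfloor\log_2N\rfloor$ rounds for all $M,N\geq1$, is the
main result of Mundinger, Weber and Weiss \cite[Theorems 1--3]{mww}. The
difficult half is to attain it for every $N$ when each node may also download
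only one part per round.

\subsection{P2P file dissemination background and related work}

The formula was proposed in \cite{mww} as a benchmark for peer-to-peer (P2P)
systems. The construction there treats $M=1$, $M=2$ and $M\geq3$ separately. In
the last case it has a start-up phase, a steady phase and a closing round, and
it keeps track of the number of copies of each part and of a partition of the
peers into five classes. Two rescheduling lemmas then carry the result over to
continuous time.

The simplest earlier construction that we know is due to Ganesan and Seshadri
\cite{gs}; Jia \cite{jia} gives one of the same kind. It has two ingredients.
The first is an optimal pipelined schedule on a hypercube, which handles
$N=2^n-1$. The second handles all other $N$ by placing two peers at some
vertices of the hypercube. In each round one member of such a pair uploads for
the vertex, while the other downloads for it and brings its partner up to date.
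One extra round at the end evens out the pairs.

We take the pairing device from these papers and show that it can do the whole
job. This needs a further idea. Pairing the peers takes $N$ to at most $2N$, so
repeating it from $N=1$ gives $M+\lceil\log_2N\rceil$ rounds, one too many
unless $N$ is a power of two. To reach $2N+1$ the server must have a partner as
well, and the server has no spare capacity with which to supply one. We
therefore prove slightly more than is asked: within the optimal time, the peers
can also send $M-1$ of the parts \emph{back to the server}. These apparently
useless uploads supply the server's partner at the next step. The construction
then has one step and one invariant, and the only schedule that has to be
written down is the one for a single peer.

\subsection{Scheduling background and related work}

The problem in rounds is older than its P2P application. Pipelined broadcasting
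on hypercubes goes back to Johnsson and Ho \cite{jh}. For general $N$, Bar-Noy
and Kipnis \cite{bk} came within one round of the optimum. It was attained by
Kwon and Chwa \cite{kc}, using hypercubes, and by Bar-Noy, Kipnis and Schieber
\cite{bks}, through their work on the telephone model. Tr\"aff and Ripke
\cite{tr} and Tr\"aff \cite{t} give optimal schedules with the additional
property of a fixed circulant communication pattern. Tr\"aff
\cite[Observation 2]{t} extends such a schedule from $p$ nodes to $2p$, and
remarks that the step to $2p-1$, which would complete an induction, is less
evident. With $p=N+1$, our induction makes both of these steps, though for
schedules with no prescribed pattern.

\subsection{Outlook}

Section~\ref{s:model} describes the models and proves the lower bound.
Section~\ref{s:equal} constructs the optimal schedule and completes the proof of
the main result. Section~\ref{s:fluid}, which is independent of the others, adds
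a brief proof of the fluid limit formula of \cite{mww}. We conclude in
Section~\ref{s:disc}. None of the proofs relies on a cited result.

\section{The Uplink-Sharing Model}\label{s:model}

The nodes are the server $S$ and $N$ peers. The file has size $1$ and consists
of $M$ equal parts, initially held by $S$ alone. Every node has upload capacity
$1$. We call $1/M$ units of time a \emph{round}. An \emph{upload} transfers one
whole part from one node to another, and it can begin only when the sender has
all of that part. The \emph{makespan} is the time at which every peer has the
file.

In the \emph{uplink-sharing model}, uploads may start at any time, concurrent
uploads by one node share its capacity, and downloads are unconstrained. In the
\emph{simultaneous send/receive model}, time is divided into rounds, in each of
which a node makes at most one upload and at most one download. A schedule of
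the second kind is also one of the first kind.

The lower bound follows a part that leaves the server late, as in \cite{mww},
and uses the usual count for a binomial tree. All it needs to know about
capacity is that $k$ uploads by one node take at least $k$ rounds altogether. In
particular, it does not use the assumptions in \cite{mww} that capacity is
shared fairly and that uploads are never interrupted.

\begin{lemma}\label{lem:lower}
In either model, with all upload capacities equal to $1$, every schedule takes
at least $M+\lfloor\log_2N\rfloor$ rounds. This remains true if nodes may upload
linear combinations of what they hold.
\end{lemma}

\begin{proof}
Measure time in rounds and let $n=\lfloor\log_2N\rfloor$. List the server's
uploads in order of completion and fix a part $z$ carried by none of the first
$M-1$. Let $t(v)$ be the time at which peer $v$ first has $z$, and call the node
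that supplied it the parent of $v$. This defines a tree rooted at $S$. Put
$t(S)=M-1$ and order the children of each node by $t$. All ties are broken
arbitrarily. If $v$ is the $k$th child of $u$, then
\[
t(v)\geq t(u)+k.
\]
Indeed, if $u$ is a peer, it has made $k$ whole uploads between $t(u)$ and
$t(v)$, and if $u=S$, it has made $M-1+k$ uploads by time $t(v)$.

Hence the peer reached from $S$ by taking the $k_1$th, \dots, $k_d$th child in
turn has $t\geq M-1+k_1+\cdots+k_d$. This peer is determined by the nonempty set
$\{k_1,\,k_1+k_2,\,\ldots,\,k_1+\cdots+k_d\}$. Since $\{1,\ldots,n\}$ has only
$2^n-1<N$ nonempty subsets, some peer has $k_1+\cdots+k_d\geq n+1$, and so
$t\geq M+n$.

For linear combinations, replace ``$z$'' by ``some combination outside the span
of the server's first $M-1$ uploads''. Every peer must receive one, and no peer
can upload one before receiving one, so the argument is unchanged.
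\end{proof}

\section{Centralized Solution for Equal Capacities}\label{s:equal}

We now attain the bound, without using linear combinations.

\begin{theorem}\label{thm:rounds}
In the simultaneous send/receive model, for all $M,N\geq1$, the minimal number
of rounds is $M+\lfloor\log_2N\rfloor$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lower}, it suffices to construct a schedule. Define the
\emph{store} of a node to be the set of parts that it has downloaded so far,
together with part $M$ in the case of the server. The server can still upload
any part, whatever its store. Call a schedule \emph{complete} if at its end
every store, the server's included, contains all $M$ parts.

For $N=1$ there is a complete schedule with $M$ rounds: in round $r$ the server
uploads part $r$ and, if $r\geq2$, the peer returns part $r-1$. Replacing $N$ by
$2N$ or $2N+1$ increases $\lfloor\log_2N\rfloor$ by one. So the theorem follows
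by induction from this claim.
\begin{quote}
\emph{A complete schedule for $N$ peers with $R$ rounds yields complete
schedules for $2N$ and for $2N+1$ peers with $R+1$ rounds.}
\end{quote}

Replace each old peer by a pair of peers. For $2N+1$, also replace the old
server by a pair, consisting of the server and one more peer. For $2N$, the
server stays single and makes the same uploads and downloads as before. We run
the old schedule round by round and maintain the following for the pair that
replaces each old node $v$.
\begin{quote}
$(*)$ The union of the two stores is the store of $v$ in the old schedule, and
each of the two contains at most one part that the other does not.
\end{quote}
This holds at the start, when the two stores are $\emptyset,\emptyset$ or
$\{M\},\emptyset$.

In each round, name the members of the pair $a$ and $b$ so that $a$ can upload
the part, if any, that $v$ uploads in this round. In the server's pair take $a$
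to be the server; in any other pair a suitable $a$ exists by $(*)$. Let $A$ and
$B$ be their stores. Then
\begin{quote}
$a$ makes the upload of $v$,\\
$b$ takes the download of $v$, and\\
$b$ uploads to $a$ the part in $B\setminus A$, if there is one.
\end{quote}
Each node uploads at most once and downloads at most once. If $D$ is the set of
parts that $v$ downloads in this round, so that $|D|\leq1$, the new stores are
$A'=A\cup B$ and $B'=B\cup D$. Thus
\[
A'\cup B'=A\cup B\cup D,\qquad
A'\setminus B'\subseteq A\setminus B,\qquad
B'\setminus A'\subseteq D,
\]
and $(*)$ is preserved.

After round $R$, by $(*)$, each member of a pair is missing at most one part
from its store, and its partner has that part. They exchange these parts in
round $R+1$, and the new schedule is complete.
\end{proof}

The induction step uses nothing about the old schedule except that it is
complete. The uploads to the server matter only for later steps, and they can be
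dropped once the desired $N$ is reached.

\begin{example}
Take $M=3$ and pass from one peer $P$ to three, with pairs $\{S,S'\}$ and
$\{P,P'\}$. Each arrow is labelled with the part uploaded.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{clll}
\hline
\text{round} & N=1 & N=3,\text{ between pairs} & N=3,\text{ within pairs}\\
\hline
1 & \up{S}{1}{P} & \up{S}{1}{P} & \\
2 & \up{S}{2}{P},\ \up{P}{1}{S} & \up{S}{2}{P'},\ \up{P}{1}{S'} & \\
3 & \up{S}{3}{P},\ \up{P}{2}{S} & \up{S}{3}{P},\ \up{P'}{2}{S'}
  & \up{P}{1}{P'},\ \up{S'}{1}{S}\\
4 & & & \up{P}{3}{P'},\ \up{P'}{2}{P},\\
  & & & \up{S}{3}{S'},\ \up{S'}{2}{S}\\
\hline
\end{array}
\]
The two parts that $P$ used to return to the server now go to $S'$. In turn $S'$
returns them to the server, ready for the next doubling.
\end{example}

The continuous-time results, Theorems 2 and 3 of \cite{mww}, follow at once.

\begin{theorem}\label{thm:uplink}
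In the uplink-sharing model with all upload capacities equal to $1$, for all
$M,N\geq1$, the minimal makespan is
\[
T^*=1+\frac{\lfloor\log_2N\rfloor}{M}\,,
\]
whether or not download rates are limited to $1$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:lower} gives the lower bound with no limit on downloads. The
schedule of Theorem~\ref{thm:rounds} attains it with download rates at most $1$.
\end{proof}

\section{Centralized Fluid Limit Solution}\label{s:fluid}

For completeness we also prove the formula of \cite[Theorem 4]{mww} for general
capacities. There are now $N\geq2$ users and no distinguished server. User $i$
has upload capacity $C_i>0$ and a file of size $F_i\geq0$ that all the others
want. Downloads are unconstrained. In the fluid limit, data is infinitely
divisible and can be relayed as it arrives. Write $C=\sum_iC_i$ and
$F=\sum_iF_i$.

The two-hop strategy below is that of \cite{mww} and, for a single source, of
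Mutualcast \cite{lcz}. We only observe that normalizing the weights from the
first case of the proof in \cite{mww} makes its second case unnecessary.

\begin{theorem}
In the fluid limit, the minimal makespan is
$T=\max\{F_1/C_1,\ldots,F_N/C_N,(N-1)F/C\}$, and it is attained with all data
passing through at most one intermediate user.
\end{theorem}

\begin{proof}
User $i$ must upload at least $F_i$, and all users together at least $(N-1)F$,
so $T$ is a lower bound. If $N=2$ or $F=0$, direct uploads attain it. Otherwise
put $s_j=C_jT-F_j\geq0$ and $s=\sum_js_j\geq(N-2)F>0$. Assign to user $j$ a
fraction $\alpha_j=s_j/s$ of every file. The owner of a file sends this share to
$j$, who relays it to the other $N-2$ users. The owner sends its own share
directly to everyone. Run all these streams at constant rates over $[0,T]$, so
that each relay keeps pace with its source. The total uploaded by user $j$ is
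\[
(1-\alpha_j)F_j+(N-1)\alpha_jF_j+(N-2)\alpha_j(F-F_j)
=F_j+(N-2)F\alpha_j\leq F_j+s_j=C_jT,
\]
so no capacity is exceeded.
\end{proof}

\section{Discussion}\label{s:disc}

For equal capacities, the optimal schedule rests on the fact that two nodes can
imitate one while each stays within one part of the other. Once parts are
returned to the server, this applies to every node, and repeating it covers
every $N$. Compared with \cite{gs,jia}, the hypercube schedule and its proof of
correctness disappear, as does the special role of $N=2^n-1$. Compared with
\cite{mww}, so do the phases, the replica counts, the five classes of peers, the
cases in $M$ and both rescheduling lemmas.

Our schedule minimizes the makespan only. It need not deliver the parts in
order, and it does not provide the circulant pattern that \cite{t} uses for
other collective operations. We have not revisited the integer programming
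formulation or the randomized strategies of \cite{mww}.

\begin{thebibliography}{10}

\bibitem{bk}
A.~Bar-Noy and S.~Kipnis.
Broadcasting multiple messages in simultaneous send/receive systems.
\emph{Discrete Applied Mathematics}, 55:95--105, 1994.

\bibitem{bks}
A.~Bar-Noy, S.~Kipnis, and B.~Schieber.
Optimal multiple message broadcasting in telephone-like communication systems.
\emph{Discrete Applied Mathematics}, 100:1--15, 2000.

\bibitem{gs}
P.~Ganesan and M.~Seshadri.
On cooperative content distribution and the price of barter.
In \emph{Proceedings of IEEE ICDCS}, 2005.

\bibitem{jia}
B.~Jia.
Process cooperation in multiple message broadcast.
\emph{Parallel Computing}, 35:572--580, 2009.

\bibitem{jh}
S.~L. Johnsson and C.-T. Ho.
Optimum broadcasting and personalized communication in hypercubes.
\emph{IEEE Transactions on Computers}, 38:1249--1268, 1989.

\bibitem{kc}
O.-H. Kwon and K.-Y. Chwa.
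Multiple message broadcasting in communication networks.
\emph{Networks}, 26:253--261, 1995.

\bibitem{lcz}
J.~Li, P.~A. Chou, and C.~Zhang.
Mutualcast: an efficient mechanism for one-to-many content distribution.
In \emph{Proceedings of the ACM SIGCOMM Asia Workshop}, 2005.

\bibitem{mww}
J.~Mundinger, R.~Weber, and G.~Weiss.
Optimal scheduling of peer-to-peer file dissemination.
arXiv:cs/0606110, 2006.

\bibitem{t}
J.~L. Tr\"aff.
Optimal broadcast schedules in logarithmic time with applications to broadcast,
all-broadcast, reduction and all-reduction.
arXiv:2407.18004, July 2024.

\bibitem{tr}
J.~L. Tr\"aff and A.~Ripke.
Optimal broadcast for fully connected processor-node networks.
\emph{Journal of Parallel and Distributed Computing}, 68:887--901, 2008.

\end{thebibliography}
\end{document}
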